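# Asymptotically normal estimation of central and extreme effective doses in quantal bioassay

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central limit theorem of Dette, Neumeyer and Pilz for the effective dose $\mathrm{ED}_\alpha$ concerns a fixed level $\alpha$. For regular fixed designs we allow $\alpha$ to approach 0 or 1. We assume local smoothness of a known order $s>1$, which for $s=2$ follows from the Csörgő–Révész condition, and a local Lipschitz condition on the logarithm of the design density. A monotone estimate with a data driven bandwidth is then asymptotically normal as soon as an explicit local sample size tends to infinity, and its rate is minimax at each level. If the local sample size stays bounded, no estimate is uniformly consistent in a relative sense. Suppose next that the dose response curve leaves zero with a positive slope and that its inverse is Hölder smooth of known order $s\in(1,2]$ up to the level 0. Then a second monotone estimate is asymptotically normal and rate optimal down to $\alpha=0$. At the lowest levels it converges at the rate $\sqrt{n\log n}$, and for a positive threshold dose it attains the exact local minimax bound.

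AMS Subject Classification: 62G05, 62G20, 62G32, 62P10
Keywords and Phrases: Binary response model, extreme effective dose, threshold dose, isotonic regression, local asymptotic minimaxity

## 1 Introduction

In a quantal bioassay, doses $x_1<\dots<x_n$ are given to $n$ subjects, and one records independent responses

$$Y_i\sim Bin(1,p_i),\qquad p_i=p(x_i),\qquad i=1,\dots,n. \tag{1.1}$$

The curve $p:\mathbb R\to[0,1]$ is nondecreasing, and the target is $q(\alpha)=\mathrm{ED}_\alpha=p^{-1}(\alpha)$. Safety assessments ask for this dose at small levels $\alpha$, where responses are rare and asymptotics for a fixed level give little guidance.

Müller and Schmitt (1988) estimated $q(\alpha)$ by inverting a monotonized kernel estimate. Dette, Neumeyer and Pilz (2005), cited below as DNP, avoided the inversion by applying a density estimate with bandwidth $h_d$ to a local linear fit with bandwidth $h_r$. Their Theorem 2.2 gives a normal limit at the rate $\sqrt{nh_r}$ for a fixed, twice continuously differentiable curve and a fixed interior level. They point to extreme levels as a practical advantage of their method, but these levels are outside the theorem.

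Later work includes averaged isotonic estimates [Bhattacharya and Lin (2010)], general pointwise limits for rearrangements [Anevski and Fougères (2019)], simultaneous bands when the noise variance is bounded away from zero [Luo and Wu (2026)] and flat targets [Dette, Kroll and Volgushev (2026)]. Smoothed isotonic estimates of the curve itself are normal at fixed interior points [Mammen (1991), Groeneboom, Jongbloed and Witte (2010)]. Near a boundary, results are available for unsmoothed isotonic estimates [Kulikov and Lopuhaä (2006), Banerjee, Durot and Sen (2019)]. We know of no limit theorem at the optimal rate for $\mathrm{ED}_\alpha$ with $\alpha\to0$.

This note supplies such theorems, with matching lower bounds. With $f$ denoting the design density, the relevant quantity is the local sample size

$$M=n\,f(q(\alpha))\,q'(\alpha)\,\alpha^2(1-\alpha)^2. \tag{1.2}$$

In Section 2 we impose a local smoothness condition of known order $s>1$ and a local condition on the design. We show that $M\to\infty$ suffices for a normal limit, and that the optimal error has order $\alpha(1-\alpha)q'(\alpha)M^{-s/(2s+1)}$. For fixed $\alpha$ and $s=2$ we recover the limit law of DNP. Section 3 treats curves which leave zero with a positive slope and have a smooth inverse up to the level 0. For $s=2$ the optimal error at low levels is then of order

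$$(n\log n)^{-1/2}+\min\{\alpha n^{-1/4},(\alpha/n)^{2/5}\}.$$

The proofs are in the appendix.

Several ingredients are borrowed. Our estimates are kernel quantile estimates in the sense of Parzen (1979), applied to an isotonic fit. Their analysis uses the switch relation of Groeneboom (1985) and the idea of Kiefer and Wolfowitz (1976) that a convex minorant stays close to the process it minorizes. For directly observed samples, the tail condition is due to Csörgő and Révész (1978), intermediate quantiles are treated by Dekkers and de Haan (1989), and the rate $\sqrt{n\log n}$ for an endpoint goes back to Woodroofe (1972); see also Hall (1982). Linear interpolation at low doses is familiar from risk assessment [Gaylor and Kodell (1980)].

## 2 Monotone estimation at arbitrary levels

Let $F$ be a distribution function with density $f$, and assume that

$$(i-1)/n\le F(x_i)\le i/n,\qquad i=1,\dots,n. \tag{2.1}$$

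Unless stated otherwise, $p$, $f$ and $\alpha$ may depend on $n$. Our limit statements are therefore uniform over the classes considered.

We write $v(a)=a(1-a)$. We say that $q$ *exists* on a compact interval $I\subset[0,1]$ if it is continuous and strictly increasing there, with $p(q(a))=a$. The Hölder norm $\|\cdot\|_s$ is the sum of the supremum norms of the derivatives of order $j<s$ and the Hölder seminorm of the last of these derivatives.

Let $\hat p_1\le\dots\le\hat p_n$ be the isotonic least squares fit to $Y_1,\dots,Y_n$ [Barlow, Bartholomew, Bremner and Brunk (1972)], and put

$$k(a)=\#\{i:p_i\le a\},\qquad \hat k(a)=\#\{i:\hat p_i\le a\},\qquad \tilde q(a)=x_{\max\{\hat k(a),1\}}.$$

Our estimates are built from weighted averages of $\tilde q$. To describe these averages we use the following condition, with constants $d,f_0>0$ and $\Gamma\ge1$.

**(R)** The curve $q$ exists on $I$ and is continuously differentiable, with $q'/d\in[1/\Gamma,\Gamma]$. On an interval $D\supset q(I)$ we have $f/f_0\in[1/\Gamma,\Gamma]$, and $f$ has Lipschitz constant $\Gamma f_0/(d|I|)$. Put $\nu=nf_0d$ and $m(a)=\nu v^2(a)$. Every $a$ in a compact interval $I_0$ satisfies $m(a)\ge1/\Gamma$ and $[a-v(a)/\Gamma,a+v(a)/\Gamma]\subset I$.

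For a Lipschitz function $w$ vanishing outside $I_0$, define

$$\sigma^2(w)=\int\frac{w^2\,v\,q'}{n\,f\circ q}\,da,\qquad \rho(w)=\frac1{nf_0}\int\Big(|w'|+\frac{|w|}{v}\Big)m^{1/3}\,da. \tag{2.2}$$

**Lemma 2.1.** *Assume (2.1) and (R), and let $\Omega$ be the event that $\tilde q(I_0)\subset D$. There is a constant $C$, depending only on $\Gamma$, such that for every nonzero $w$ as above*

$$\sup_z\Big|P\Big(\int w\,(\tilde q-q)\,da\le z\,\sigma(w)\Big)-\Phi(z)\Big|\le C\Big(\frac{\rho(w)}{\sigma(w)}\Big)^{1/2}+P(\Omega^c).$$

Now fix $s>1$ and $\gamma\ge2$. For $\alpha\in(0,1)$ write $v_0=v(\alpha)$. The next condition involves only levels whose odds are comparable to those of $\alpha$.

**(A)** The curve $q$ exists on $I=[\alpha-v_0/\gamma,\alpha+v_0/\gamma]$, and $d=q'(\alpha)>0$. The function

$$G(u)=\frac{q(\alpha+v_0u)-q(\alpha)}{v_0d},\qquad |u|\le1/\gamma,$$

satisfies $\|G\|_s\le\gamma$ and $G'\ge1/\gamma$. On $q(I)$ the density $f$ is positive and $\log f$ has Lipschitz constant $\gamma/(v_0d)$.

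Let $K$ be a Lipschitz kernel vanishing outside $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for all integers $1\le j<s$. Given $c>0$, define

$$\hat h(a)=\min\Big\{a,\ 1-a,\ \inf\Big\{t>0:\ t^{2s}\sum_{i:\,|\hat p_i-a|\le t,\ 0<\hat p_i<1}v(\hat p_i)^{1-2s}\ge2c\Big\}\Big\},$$

where $\inf\emptyset=\infty$. The estimate is

$$\hat q(\alpha)=\sup_{0<a\le\alpha}\min\{T(a),\tilde q(a+\hat h(a))\},\qquad T(a)=\int K(u)\,\tilde q(a+\hat h(a)u)\,du. \tag{2.3}$$

It is nondecreasing for every sample, and it does not use $f$ or $\gamma$.

If $t$ belongs to the set in the infimum for $a$, then $t+|a-a'|$ belongs to the set for $a'$. Hence $\hat h$ has Lipschitz constant 1, and $a\mapsto a+\hat h(a)u$ is nondecreasing for $|u|\le1$. For $s\le2$ we may take a symmetric $K\ge0$. Then $\hat q=T$, that is

$$\hat q(\alpha)=x_1+\sum_{i=2}^n\frac{x_i-x_{i-1}}{\hat h(\alpha)}\int_{-\infty}^{\alpha}K\Big(\frac{\hat p_i-u}{\hat h(\alpha)}\Big)du.$$

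This is the formula of DNP, with the isotonic fit in place of the local linear fit and with a bandwidth that depends on the level.

With $M$ as in (1.2), put

$$\delta=(c/M)^{1/(2s+1)},\qquad h=v_0\delta,\qquad \beta_n=\int K(u)\,q(\alpha+hu)\,du-q(\alpha),$$

$$\sigma_n^2=\frac{v_0\,q'(\alpha)\,\|K\|_2^2}{nh\,f(q(\alpha))}=\frac{(v_0d)^2\|K\|_2^2}{M\delta}.$$

**Theorem 2.2.** *Assume (2.1) and (A), and let $c=c_n\le\gamma$ satisfy $M\delta^3\to\infty$. (For constant $c$ this means just $M\to\infty$.) Then*

$$\frac{\hat q(\alpha)-q(\alpha)-\beta_n}{\sigma_n}\overset{\mathcal D}{\Rightarrow}\mathcal N(0,1), \tag{2.4}$$

*and $|\beta_n|\le C\sqrt c\,\sigma_n$ for large $n$, where $C$ depends only on $s$, $\gamma$ and $K$. Moreover, $\hat\sigma_n/\sigma_n\to1$ in probability, where $\hat h=\hat h(\alpha)$ and*

$$\hat\sigma_n=\frac{\|K\|_2}{2\sqrt c}\Big(\frac{\hat h}{v_0}\Big)^{s-1}\{\tilde q(\alpha+\hat h)-\tilde q(\alpha-\hat h)\}.$$

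For constant $c$ the error is thus $O_P(v_0d\,M^{-s/(2s+1)})$. The next result shows that this order cannot be improved near any curve or at any level.

**Theorem 2.3.** *There is an $\varepsilon>0$, depending only on $s$ and $\gamma$, with the following property. Whenever (2.1) and (A) hold, there is a nondecreasing curve $\bar p$ which agrees with $p$ outside $q(I)$, satisfies (A) with $2\gamma$, and has $\bar q'(\alpha)=d$ and local sample size in $[e^{-\gamma}M,e^{\gamma}M]$, such that every estimate $S$ obeys*

$$P_p(|S-q(\alpha)|\ge\Delta)+P_{\bar p}(|S-\bar q(\alpha)|\ge\Delta)\ge\tfrac12 \tag{2.5}$$

*with $\Delta=\varepsilon v_0d\min\{1,M^{-s/(2s+1)}\}$.*

An error $o_P(v_0d)$ means that $p(S)-\alpha=o_P(\alpha(1-\alpha))$. By Theorem 2.3, no estimate is uniformly consistent in this relative sense when $M$ is bounded. So Theorem 2.2 covers the largest possible range of levels under (A).

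**Remark 2.4.** Under the assumptions of Theorem 2.2 in DNP, condition (A) holds with $s=2$ and some $\gamma$. Write $\theta=q(\alpha)$, take $K=K_r$ (assumed Lipschitz), and choose $c$ so that $h=p'(\theta)h_r$. Our requirements on $c$ become $nh_r^5=O(1)$ and $nh_r^3\to\infty$, and both follow from their bandwidth conditions. We obtain

$$\beta_n=-\frac{h_r^2}{2}\,\frac{p''(\theta)}{p'(\theta)}\int u^2K(u)\,du+o(h_r^2),\qquad \sigma_n^2=\frac{\alpha(1-\alpha)\|K\|_2^2}{nh_r\,f(\theta)\,p'(\theta)^2},$$

which is their limit law. For $s>2$ the estimate (2.3) remains monotone although $K$ changes sign.

**Remark 2.5.** Let (A) hold with smoothness 2, and compute (2.3) with some $s\in(1,2)$, a symmetric $K$ and a constant $c$. Then $\beta_n=O(v_0d\,\delta^2)=o(\sigma_n)$. The intervals $\hat q(\alpha)\pm z\hat\sigma_n$ therefore have asymptotic coverage $2\Phi(z)-1$ whenever $M\to\infty$.

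**Example 2.6.** Suppose that the Csörgő–Révész condition holds, that is

$$\sup_{0<a<1}v(a)|q''(a)|/q'(a)<\infty .$$

Integrating $q''/q'$ over $I$ shows that the conditions on $G$ hold with $s=2$ and a single $\gamma$ for all levels. This covers the logit, probit, double exponential and Weibull curves.

For the standard logit curve and a uniform design on $[-\log n,\log n]$ we have $M=nv_0/(2\log n)$, so (2.4) holds with constant $c$ whenever $nv_0/\log n\to\infty$. For the curve $1-\exp(-x^\kappa)$ and a uniform design on $[0,1]$ we have $M\asymp n\alpha^{1+1/\kappa}$ as $\alpha\to0$. If $M\to\infty$, the relative error of $\hat q(\alpha)$ is $O_P(M^{-2/5})$.

## 3 Low doses and thresholds

Condition (A) allows the curvature of $q$ to grow as the level decreases. If it does not grow, more can be achieved. Fix $s\in(1,2]$, $a_0\in(0,1/2]$ and $\gamma\ge2$.

Let $\mathcal P(\gamma)$ consist of the nondecreasing curves $p$ for which $q$ exists on $[0,a_0]$, takes values in $[0,1]$, and satisfies $\|q\|_s\le\gamma$ and $q'\ge1/\gamma$. The threshold dose $q(0)$ may be zero or positive. In particular, a curve satisfying the assumptions of DNP with $p(0)=0$ and $p'(0)>0$ belongs to such a class with $s=2$.

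Throughout this section the doses lie in $[0,1]$ and satisfy (2.1), where $f$ is a density on $[0,1]$ with values in $[1/\gamma,\gamma]$ and Lipschitz constant $\gamma$. Put

$$\epsilon=n^{-1/2},\qquad b=n^{-1/(2s)},\qquad \Lambda=\log(b/\epsilon)=\frac{s-1}{2s}\log n.$$

Let $K$ be a symmetric Lipschitz density vanishing outside $[-1,1]$. Let $\chi$ be a Lipschitz function on $[0,\infty)$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $\int\chi=0$. For $b\le\alpha\le1/2$ define

$$h(\alpha)=\tfrac12(\alpha/n)^{1/(2s+1)},\qquad w_\alpha(a)=\frac1{h(\alpha)}K\Big(\frac{a-\alpha}{h(\alpha)}\Big).$$

For $0\le\alpha<b$ define

$$w_0(a)=\frac{\chi(a/b)-\chi(a/\epsilon)}{\Lambda a},\qquad w_\alpha=\Big(1-\frac\alpha b\Big)w_0+\frac\alpha b\,w_b.$$

With $T_\alpha=\int w_\alpha\tilde q\,da$, the estimate is

$$\hat q_*(\alpha)=\begin{cases}T_\alpha,&\alpha\ge b,\\ (1-\alpha/b)\min\{T_0,T_b\}+(\alpha/b)\,T_b,&\alpha<b.\end{cases}$$

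It is nondecreasing, because $h(\alpha)\le\alpha/2$ and $0\le h'(\alpha)\le1$ for $\alpha\ge b$. Finally, put

$$r_n(\alpha)=(n\log n)^{-1/2}+\min\big\{\alpha n^{-(s-1)/(2s)},(\alpha/n)^{s/(2s+1)}\big\},\qquad \tau^2=\frac{2s}{s-1}\,\frac{q'(0)}{f(q(0))}.$$

**Theorem 3.1.** *For any sequences $p\in\mathcal P(\gamma)$ and $\alpha\in[0,a_0/2]$,*

$$\frac{\hat q_*(\alpha)-q(\alpha)-\beta_n^*}{\sigma(w_\alpha)}\overset{\mathcal D}{\Rightarrow}\mathcal N(0,1),$$

*where $\beta_n^*=\int w_\alpha q\,da-q(\alpha)=O(r_n(\alpha))$ and $\sigma(w_\alpha)\asymp r_n(\alpha)$. If $\alpha=o(b/\sqrt{\log n})$, in particular if $\alpha=0$, then*

$$\sqrt{n\log n}\ \frac{\hat q_*(\alpha)-q(\alpha)}{\tau}\overset{\mathcal D}{\Rightarrow}\mathcal N(0,1). \tag{3.1}$$

**Theorem 3.2.** *(i) There are $\varepsilon>0$ and $n_0$, depending only on $s$, $\gamma$ and $a_0$, with the following property. For all $n\ge n_0$, $p\in\mathcal P(\gamma)$ and $\alpha\in[0,a_0/2]$, some $\bar p\in\mathcal P(2\gamma)$ satisfies (2.5) with $\Delta=\varepsilon r_n(\alpha)$ for every estimate $S$.*

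*(ii) Let $f$ and $p\in\mathcal P(\gamma)$ be fixed, with $q(0)>0$, and let $\alpha=o(b/\sqrt{\log n})$. Put*

$$\mathcal P_n=\{\bar p\in\mathcal P(2\gamma):\|\bar q-q\|_s\le(\log n)^{-1/4}\}.$$

*If $\ell:[0,\infty)\to[0,\infty)$ is bounded, continuous and nondecreasing, then all estimates $S_n$ satisfy*

$$\liminf_{n\to\infty}\ \sup_{\bar p\in\mathcal P_n}E_{\bar p}\,\ell\big(\sqrt{n\log n}\,|S_n-\bar q(\alpha)|\big)\ge\int\ell(\tau|z|)\,d\Phi(z).$$

*Equality holds for $S_n=\hat q_*(\alpha)$.*

**Remark 3.3.** The estimate of DNP does not have these properties. Let $p\in\mathcal P(\gamma)$ be fixed with $q(0)>0$. The local linear fit vanishes on $[0,q(0)-h_r]$, and it is consistent at doses beyond $q(0)$. If $\alpha=o(h_d)$, each grid point of the first interval enters their sum with weight $\int_{-\infty}^{\alpha/h_d}K_d\to1/2$. Their estimate therefore tends to $q(0)/2$ in probability. Their bandwidth conditions force $n^{2/5}h_d\to\infty$, so this happens for all $\alpha=O(n^{-2/5})$.

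**Remark 3.4.** Both of our estimates require the order $s$ to be specified. Neither section covers levels approaching a positive background response at the end of the dose range. We make no claim about small samples; in (3.1) the bias is smaller than the standard deviation only by a logarithmic factor.

## 4 Appendix: proofs

The letter $C$ denotes constants which depend only on the fixed quantities of the statement being proved.

### 4.1 Proof of Lemma 2.1.

If $a$ is interior to $I$, then $p_i\le a$ is equivalent to $x_i\le q(a)$. Hence (2.1) gives

$$|k(a)-nF(q(a))|\le1,\qquad |\hat k(a)-nF(\tilde q(a))|\le1. \tag{A.1}$$

Likewise, an interval of length $t$ in the interior of $I$ contains at most $C\nu t+2$ of the $p_i$.

Define

$$W_j=\sum_{i\le j}(Y_i-p_i),\qquad L(a)=\sum_i(a-p_i)_+,\qquad \hat L(a)=\sum_i(a-\hat p_i)_+.$$

Then $L'=k$ and $\hat L'=\hat k$ almost everywhere. The partial sums of the $\hat p_i$ form the greatest convex minorant of the partial sums of the $Y_i$. Therefore $\hat L(a)=\max_{0\le j\le n}\{aj-\sum_{i\le j}Y_i\}$, and the maximum is attained at $\hat k(a)$.

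Let $H_a(j)$ be the sum of $|p_i-a|$ over $\min\{j,k(a)\}<i\le\max\{j,k(a)\}$. Since $aj-\sum_{i\le j}p_i=L(a)-H_a(j)$, we obtain

$$R(a):=\hat L(a)-L(a)+W_{k(a)}=\max_j\{W_{k(a)}-W_j-H_a(j)\}\ge0.$$

Evaluation at $j=\hat k(a)$ shows that

$$U(a):=\max_j\{W_{k(a)}-W_j-\tfrac12H_a(j)\}\ \ge\ R(a)+\tfrac12H_a(\hat k(a)). \tag{A.2}$$

We first bound $U(a)$ and $J(a)=|\hat k(a)-k(a)|+1$ for fixed $a\in I_0$, and suppress the argument $a$. Put

$$\lambda=(8\Gamma^{4/3}m^{1/3})^{-1}\le\frac1{8\Gamma},\qquad r=4\lambda v,\qquad N=\#\{i:|p_i-a|\le r\}.$$

The interval $[a-r,a+r]$ is interior to $I$. Thus $N\le C\nu r+2\le Cm^{2/3}/v$, and $\lambda^2vN\le C$.

The variable $U$ is the larger of the maxima of two random walks started at $k(a)$. Their independent increments are $X_i=\pm(Y_i-p_i)-|p_i-a|/2$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and $v(p_i)\le v+|p_i-a|$, we find

$$\log Ee^{\lambda X_i}\le\lambda^2v-\tfrac14\lambda|p_i-a|\le\lambda^2v\,I\{|p_i-a|\le r\}.$$

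The maximal inequality for nonnegative supermartingales yields

$$P(U\ge y)\le2\exp(\lambda^2vN-\lambda y)\le Ce^{-\lambda y}.$$

All but at most $N$ terms of $H_a(\hat k)$ exceed $r$, so (A.2) gives $J\le N+1+2U/r$. Consequently

$$EU^2\le Cm^{2/3},\qquad EJ^2\le Cm^{4/3}/v^2. \tag{A.3}$$

Next put $g=w/(nf\circ q)$. Since $|I|\ge v/\Gamma$ on $I_0$,

$$|g'|\le\frac C{nf_0}\Big(|w'|+\frac{|w|}v\Big). \tag{A.4}$$

Integration by parts gives the identity

$$\int g\,(\hat k-k)\,da=Z(w)-\int g'R\,da,$$

where

$$Z(w)=\int g'(a)W_{k(a)}\,da=-\sum_ig(p_i)(Y_i-p_i). \tag{A.5}$$

On $\Omega$, (A.1) implies $|\tilde q-q|\le CJ/(nf_0)$ on $I_0$. A Taylor expansion of $F$ then shows that

$$\big|nf(q)(\tilde q-q)-(\hat k-k)\big|\le2+\frac{CJ^2}{\nu v}.$$

We combine these bounds with $0\le R\le U$. On $\Omega$, and simultaneously for all $w$, this gives

$$\Big|\int w(\tilde q-q)\,da-Z(w)\Big|\le\frac1{nf_0}\int\Big(|w'|+\frac{|w|}v\Big)m^{1/3}\xi\,da, \tag{A.6}$$

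where $\xi=Cm^{-1/3}(1+U+J^2/\nu)$. By (A.3), $E\xi(a)\le C$ on $I_0$.

It remains to study $Z(w)$. From (A.4) and $m\ge1/\Gamma$ we have $\|g\|_\infty\le\int|g'|\le C\rho(w)$. Moreover, $\mathrm{Var}\,Z(w)=-\int(g^2v)'k\,da$, so (A.1) yields

$$|\mathrm{Var}\,Z(w)-\sigma^2(w)|\le\int|(g^2v)'|\,da\le C\rho^2(w).$$

Let $\eta=\rho(w)/\sigma(w)$, which we may assume to be small. The summands in (A.5) are bounded by $C\rho(w)$. By the Berry–Esseen theorem, the distribution function of $Z(w)/\sigma(w)$ is uniformly within $C\eta$ of $\Phi$. By Markov's inequality, the right side of (A.6) exceeds $\eta^{1/2}\sigma(w)$ with probability at most $C\eta^{1/2}$. The assertion follows. □

### 4.2 Proof of Theorem 2.2.

Since $M\delta^{2s+1}=c\le\gamma$ and $M\delta^3\to\infty$, we have $\delta\to0$ and $M\to\infty$. For large $n$, condition (R) holds with

$$f_0=f(q(\alpha)),\qquad D=q(I),\qquad I_0=[\alpha-5h,\alpha+5h],$$

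and with $\Gamma$ depending only on $\gamma$. Here $\nu v_0^2=M$. The ratios $q'/d$, $f\circ q/f_0$ and $v/v_0$ tend to 1 uniformly on $I_0$.

*The bandwidth.* We have $\nu h=M\delta/v_0\to\infty$. By (A.3), $J(a)/(\nu h)=O_P((M\delta^3)^{-1/3})$ for $a=\alpha+yh$ and each fixed $|y|\le5$. Together with (A.1) and the monotonicity of $\hat k$, this gives

$$\sup_{a\in I_0}|\hat k(a)-k(\alpha)-\nu(a-\alpha)|=o_P(\nu h). \tag{A.7}$$

The function $nF$ changes by at least $\nu v_0/C$ between $q(\alpha)$ and either end of $D$, and $h=o(v_0)$. Hence (A.1) and (A.7) imply $P(\Omega)\to1$ and

$$\sup_{a\in I_0}|\tilde q(a)-q(\alpha)-d(a-\alpha)|=o_P(dh). \tag{A.8}$$

By (A.7), uniformly in $|a-\alpha|\le2h$ and $h/2\le t\le2h$, the quantity compared with $2c$ in the definition of $\hat h(a)$ equals

$$2\nu t^{2s+1}v_0^{1-2s}(1+o_P(1))=2c\,(t/h)^{2s+1}(1+o_P(1)).$$

This quantity is nondecreasing in $t$, and therefore

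$$\sup_{|a-\alpha|\le2h}|\hat h(a)/h-1|=o_P(1). \tag{A.9}$$

Since $\sigma_n=\|K\|_2c^{-1/2}v_0d\,\delta^s$, the consistency of $\hat\sigma_n$ follows from (A.8) and (A.9).

*A deterministic bandwidth.* For $-2\le y\le0$ and $1/2\le z\le2$ put

$$K_{y,z}(u)=\frac1zK\Big(\frac{u-y}z\Big),\qquad w_{y,z}(a)=\frac1hK_{y,z}\Big(\frac{a-\alpha}h\Big),\qquad T^\circ=\int w_{0,1}\tilde q\,da.$$

Then $\sigma(w_{0,1})/\sigma_n\to1$, and

$$\rho(w_{0,1})\le\frac{CM^{1/3}}{nf_0h}\le C\sigma_n(M\delta^3)^{-1/6}. \tag{A.10}$$

By Lemma 2.1, (2.4) holds with $T^\circ$ in place of $\hat q(\alpha)$.

Let $\pi$ be the Taylor polynomial of $q$ at $\alpha$ of the largest degree below $s$. By (A),

$$\sup_{I_0}|q-\pi|\le Cv_0d\,\delta^s\le C\sqrt c\,\sigma_n. \tag{A.11}$$

The kernel reproduces $\pi$, so (A.11) proves the bound on $\beta_n$. In particular $T^\circ=q(\alpha)+O_P(\sigma_n)$. It remains to show that $\hat q(\alpha)-T^\circ=o_P(\sigma_n)$.

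*Varying the weight.* Let $w=w_{y,z}-w_{0,1}$ and $\omega(y,z)=\|K_{y,z}'-K'\|_2$. The function $\omega$ is bounded. It tends to 0 as $(y,z)\to(0,1)$, because translations and dilations act continuously on $L^2$. We have

$$\|w'\|_2=h^{-3/2}\omega,\qquad \|w\|_\infty\le C\omega/h,\qquad \|w\|_1\le C\omega.$$

Since $\int g'=0$, we may replace $W_{k(a)}$ in (A.5) by $W_{k(a)}-W_{k(\alpha)}$, and

$$E\int_{I_0}(W_{k(a)}-W_{k(\alpha)})^2\,da\le Cv_0\nu h^2.$$

By (A.4) and the Cauchy–Schwarz inequality, $|Z(w)|\le\omega\,O_P(\sigma_n)$, where the random factor does not depend on $(y,z)$. The right side of (A.6) is at most

$$\frac{CM^{1/3}}{nf_0h^2}\int_{I_0}\xi\,da,$$

which is $o_P(\sigma_n)$ by (A.10).

Now take $a=\alpha+yh$ and $z=\hat h(a)/h$, which lies in $[1/2,2]$ for all $y$ with probability tending to 1. Then $T(a)-T^\circ=\int w\tilde q$ and $\int w\pi=\pi(a)-\pi(\alpha)$. Using also (A.11), we obtain uniformly in $-2\le y\le0$

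$$|T(a)-T^\circ-\pi(a)+\pi(\alpha)|\le\sigma_n\{B_n\,\omega(y,\hat h(a)/h)+o_P(1)\}, \tag{A.12}$$

where $B_n=O_P(1)$. By (A.9), $T(\alpha)=T^\circ+o_P(\sigma_n)$.

*The supremum in (2.3).* Put $A_n=dh/\sigma_n=(M\delta^3)^{1/2}/\|K\|_2$, so that $A_n\to\infty$. By (A.8) and (A.9),

$$\tilde q(\alpha+\hat h(\alpha))=q(\alpha)+dh(1+o_P(1)).$$

Hence $\hat q(\alpha)\ge T(\alpha)$ with probability tending to 1.

For the upper bound, note that $\pi'\ge d/2$ on $I_0$ for large $n$. We distinguish three ranges of $a=\alpha+yh$.

- For $-A_n^{-1/2}\le y\le0$, (A.9) and (A.12) give $T(a)\le T^\circ+o_P(\sigma_n)$ uniformly.
- For $-2\le y\le-A_n^{-1/2}$, (A.12) gives $T(a)\le T^\circ-\sigma_nA_n^{1/2}/2+O_P(\sigma_n)$ uniformly.
- For $y\le-2$, the monotonicity of $a+\hat h(a)$ together with (A.8) and (A.9) gives $\tilde q(a+\hat h(a))\le q(\alpha)-dh(1+o_P(1))$.

Thus $\hat q(\alpha)\le T^\circ+o_P(\sigma_n)$, which completes the proof. □

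### 4.3 Proof of Theorem 2.3.

Let $\psi$ vanish at both ends of $I$ and satisfy $|\psi'|\le q'/2$. Put $\bar q=q+\psi$, and let $\bar p$ equal $\bar q^{-1}$ on $q(I)$ and $p$ elsewhere. For $x_i\in q(I)$ we have $\bar q(\bar p_i)=\bar q(p_i)-\psi(p_i)$, and hence

$$|\bar p_i-p_i|\le2|\psi(p_i)|/\inf_Iq'. \tag{A.13}$$

The Kullback–Leibler divergence of $P_{\bar p}$ from $P_p$ is at most

$$Q=\sum_{i:\,\bar p_i\ne p_i}\frac{(\bar p_i-p_i)^2}{v(p_i)}.$$

If $Q\le1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. In that case (2.5) holds with $\Delta=|\psi(\alpha)|/2$.

Fix an infinitely differentiable $\phi:\mathbb R\to[0,1]$ which equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Take

$$\delta_1=\frac{\min\{1,M^{-1/(2s+1)}\}}{4\gamma},\qquad \psi(a)=\eta\,v_0d\,\delta_1^s\,\phi\Big(\frac{a-\alpha}{v_0\delta_1}\Big).$$

Then $\bar q'(\alpha)=d$, and $G$ changes by at most $C\eta$ in the norm $\|\cdot\|_s$. For small $\eta$, condition (A) therefore holds with $2\gamma$. Since $|\bar q(\alpha)-q(\alpha)|\le v_0d$, the local sample size changes by a factor between $e^{-\gamma}$ and $e^\gamma$.

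At most $C\nu v_0\delta_1+2$ indices contribute to $Q$. By (A.13),

$$Q\le C\eta^2v_0\delta_1^{2s}(\nu v_0\delta_1+2)\le C\eta^2(M\delta_1^{2s+1}+1)\le C\eta^2.$$

A sufficiently small $\eta$ yields the assertion. □

### 4.4 Proof of Theorem 3.1.

Condition (R) holds with $d=f_0=1$, $I=[0,a_0]$, $D=[0,1]$, $I_0=[\epsilon,3a_0/4]$ and $\Gamma=\max\{\gamma,4\}$. The event $\Omega$ is certain, and $m(a)\asymp na^2$. For large $n$ all weights $w_\alpha$ with $\alpha\le a_0/2$ vanish outside $I_0$.

Let $\alpha\ge b$ and $h=h(\alpha)$. Then

$$\sigma^2(w_\alpha)\asymp\frac\alpha{nh}\asymp h^{2s},\qquad \rho(w_\alpha)\le\frac{C(n\alpha^2)^{1/3}}{nh}\le Ch^{(s-1)/3}\sigma(w_\alpha).$$

The symmetry of $K$ gives $|\beta_n^*|\le Ch^s$. Since $h^s\asymp r_n(\alpha)$ and $h\to0$, Lemma 2.1 proves the assertion in this range.

Next consider $w_0$. Frullani's formula and $\int\chi=0$ give

$$\int w_0(a)\,da=1,\qquad \int a\,w_0(a)\,da=0.$$

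The function $\Lambda aw_0(a)$ is bounded, equals 1 on $[2\epsilon,b]$ and vanishes outside $[\epsilon,2b]$. Also $|w_0'|+|w_0|/v\le C/(\Lambda a^2)$. It follows that

$$\sigma^2(w_0)=\frac{q'(0)(1+o(1))}{nf(q(0))\Lambda}=\frac{\tau^2(1+o(1))}{n\log n},$$

$$\rho(w_0)\le\frac C{n\Lambda}\int_\epsilon^\infty\frac{(na^2)^{1/3}}{a^2}\,da\le\frac C{\sqrt n\,\Lambda}=o(\sigma(w_0)).$$

Finally let $0\le\alpha<b$ and $\lambda=\alpha/b$. We have $\sigma(w_b)\asymp n^{-1/2}$. Since $|w_0|v\le C/\Lambda$, the mixed term in $\sigma^2(w_\alpha)$ is at most $C\lambda(1-\lambda)/(n\Lambda)$ in absolute value. This is of smaller order than $\lambda(1-\lambda)\sigma(w_0)\sigma(w_b)$, so

$$\sigma^2(w_\alpha)=\{(1-\lambda)^2\sigma^2(w_0)+\lambda^2\sigma^2(w_b)\}(1+o(1))\asymp\frac1{n\log n}+\frac{\lambda^2}n\asymp r_n^2(\alpha). \tag{A.14}$$

As $\rho$ is a seminorm, $\rho(w_\alpha)=o(\sigma(w_\alpha))$, and Lemma 2.1 applies to $T_\alpha$.

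The weight $w_\alpha$ has integral 1 and first moment $\alpha$. Using $|q(a)-q(0)-q'(0)a|\le\gamma a^s$ and $b^s=n^{-1/2}$, we obtain

$$|\beta_n^*|\le C\Big(\frac{b^s}\Lambda+\lambda b^s+\alpha^s\Big)\le\frac C{\sqrt n}\Big(\frac1\Lambda+\lambda\Big)\le Cr_n(\alpha). \tag{A.15}$$

In particular, $T_b-T_0\ge b/\gamma-O_P(n^{-1/2})$. Hence $\hat q_*(\alpha)=T_\alpha$ with probability tending to 1. If $\lambda=o((\log n)^{-1/2})$, then (A.14) and (A.15) give (3.1). □

### 4.5 Proof of Theorem 3.2.

We use $\phi$, $Q$ and (A.13) from Section 4.3, now with $I=[0,a_0]$. Define

$$\psi(a)=\eta h^s\phi\Big(\frac{2(a-\alpha)}h\Big)\quad(\alpha\ge b,\ h=h(\alpha)),\qquad \psi(a)=\eta b^{s-1}a\,\phi(a/b)\quad(\alpha<b).$$

In both cases $\|\psi\|_s\le C\eta$, so $\bar p\in\mathcal P(2\gamma)$ for small $\eta$. In the first case

$$Q\le C\eta^2h^{2s}(nh+2)/\alpha\le C\eta^2,$$

and in the second case

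$$Q\le C\eta^2b^{2s-2}\sum_{p_i\le2b}p_i\le C\eta^2nb^{2s}=C\eta^2.$$

For small $\eta$ this proves (2.5) with $\Delta$ proportional to the second term of $r_n(\alpha)$. That term dominates when $\alpha\ge b$.

For $\alpha<b$ it remains to treat the first term, $u_n=(n\log n)^{-1/2}$. For fixed $t$ put

$$\bar q(a)=q(a)+t\,u_n\,\phi(a/b),$$

where $t<0$ is used only in part (ii). Let $\bar p$ equal 0 to the left of $\bar q(0)$, $\bar q^{-1}$ on $\bar q(I)$, and $p$ to the right of $\bar q(I)$. Then

$$\|\bar q-q\|_s\le C|t|(\log n)^{-1/2},\qquad \bar q(\alpha)-q(\alpha)=tu_n,$$

so $\bar p\in\mathcal P(2\gamma)$ for large $n$. The differences $\Delta_i=\bar p_i-p_i$ satisfy $|\Delta_i|\le C|t|u_n$ and vanish when $p_i>2b$.

Put $\epsilon_1=u_n(\log n)^{1/4}$. Among the indices with $p_i\le\epsilon_1$, only $O(n\epsilon_1)$ have $p_i+\bar p_i>0$. Hence

$$\sum_{p_i\le\epsilon_1}(p_i+\bar p_i)=O(n\epsilon_1^2)=o(1). \tag{A.16}$$

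For $\epsilon_1<p_i\le b/2$ we have $\bar p_i=p(x_i-tu_n)$, and so $\Delta_i=-tu_n(1+o(1))/q'(0)$ uniformly in $i$. Partial summation and (A.1) give

$$\sum_{\epsilon_1<p_i\le b/2}\frac1{v(p_i)}=n\int_{\epsilon_1}^{b/2}\frac{f(q)\,q'}v\,da+O(1/\epsilon_1)=nf(q(0))\,q'(0)\,\Lambda\,(1+o(1)).$$

The corresponding sum over $b/2<p_i\le2b$ is $O(n)$. Therefore, uniformly over the curves and designs considered,

$$\sum_{p_i>\epsilon_1}\frac{\Delta_i^2}{v(p_i)}=\frac{t^2}{\tau^2}+o(1). \tag{A.17}$$

For $t>0$ we have $\bar p\le p$. Each index with $p_i\le\epsilon_1$ then contributes at most $2p_i$ to $Q$. By (A.16) and (A.17), $Q\le1/2$ for a small fixed $t$ and large $n$. This gives (2.5) with $\Delta=tu_n/2$. Choosing the alternative with the larger $\Delta$ proves (i).

For (ii) we expand the likelihood ratio under $p$. By (A.16), the responses with $p_i\le\epsilon_1$ all vanish with probability tending to 1, and their factor in the likelihood ratio tends to 1. Each remaining factor equals $1+\zeta_i$, where

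$$\zeta_i=\frac{\Delta_i(Y_i-p_i)}{v(p_i)},\qquad \max_i|\zeta_i|=O((\log n)^{-1/4}).$$

By (A.17) and Chebyshev's inequality, $\sum\zeta_i^2\to t^2/\tau^2$ in probability and $\sum\zeta_i=tZ_n+o_P(1)$, where

$$Z_n=-\frac{u_n}{q'(0)}\sum_{\epsilon_1<p_i\le b/2}\frac{Y_i-p_i}{v(p_i)}.$$

The summands of $Z_n$ tend to 0 uniformly, so $Z_n\overset{\mathcal D}{\Rightarrow}\mathcal N(0,\tau^{-2})$ by Lindeberg's theorem. For every real $t$, the log likelihood ratio is thus $tZ_n-t^2/(2\tau^2)+o_P(1)$.

Under this expansion, the local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5] states that all statistics $V_n$ satisfy

$$\sup_{\mathcal T}\ \liminf_{n\to\infty}\ \max_{t\in\mathcal T}E_t\,\ell(|V_n-t|)\ge\int\ell(\tau|z|)\,d\Phi(z),$$

where $\mathcal T$ runs over the finite subsets of $\mathbb R$. Take $V_n=(S_n-q(\alpha))/u_n$. The curves indexed by a finite set $\mathcal T$ eventually belong to $\mathcal P_n$, which proves the lower bound.

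Finally, (3.1) holds along every sequence $\bar p\in\mathcal P_n$, and the corresponding constants $\bar\tau$ converge to $\tau$. Hence $\hat q_*(\alpha)$ attains the bound. □
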